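# Sign Triggered Communication for Network Utility Maximization: Max-Min Fair Limits and a Convergent Repair

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which allocation is computed by the point-to-point protocol of Meng and Chen for network utility maximization, whose event conditions test only signs. For small steps the protocol always converges but, contrary to the published theorem, not always to the minimizer of its barrier function. If the steps tend to zero and the link barriers are then sharpened, the limit is a max-min fair allocation with priorities set by the step sizes. In exact arithmetic, this is proved when every link has a local source and either the local sources have the largest marginal utilities or all sources are identical with convex marginal utility. It is proved for every network when sources round to zero within a vanishing tolerance that is large compared with the step. We then show that the same sign tests do find the minimizer, on every network and without overflow, if each source holds its speed between its own events and never goes to sleep. For small steps the convergence is linear.**

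## I. INTRODUCTION

In network utility maximization (NUM), sources adjust their rates in response to prices reported by links [2]. Event triggered algorithms send a price only when the copy held by a source has become unreliable [3]–[5]. The usual test compares an error with a threshold, which must be built from network constants or from parameters exchanged between nodes.

Meng and Chen [1, Section IV-B] proposed a protocol with no threshold. A source reports when it changes direction. A link reports only bad news, that is, a higher price to a source that is increasing its rate, or a lower price to one that is decreasing it. Theorem 2 of [1] states that the rates converge to the minimizer of a barrier function. Its proof shows that the gradient computed from the *held* prices vanishes. The true gradient need not vanish, since good news may never arrive, and the theorem is false. This does not affect the broadcasting protocol of [1].

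This leads to a question that, to our knowledge, has not been asked: *what does a network compute when it reports only bad news?* Under the conditions of Theorem 2 below, the answer is max-min fairness. In particular, identical sources with any $\alpha$-fair utility, on a network with exactly one local source per link, approach the same allocation whatever the value of $\alpha$.

Max-min fairness and its bottleneck characterization are classical [6], [7]. It can be obtained by changing the utilities [8], or by replacing the sum of the prices on a route with their maximum [9]. Here the utilities and the sum are unchanged, and the triggering rule alone produces it. Signs also appear in [10], [11], where they determine the updates or the feedback values rather than the transmission times.

The contributions are as follows:

- for small steps, the protocol always converges, and with two sources on one link it misses the minimizer from an open set of initial rates;
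- its limit is identified as max-min fair, for vanishing steps and then sharp barriers, under any of three stated hypotheses;
- a change to the source update makes the same sign tests converge linearly to the minimizer on every network, for small steps.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\preceq$, $\prec$ denote componentwise inequalities.

## II. MATHEMATICAL BACKGROUND

### A. Convex Functions and Euler's Method

Suppose $mI\le\nabla^2f\le MI$ on $\mathbb R^S$, with $m>0$. Put $B=f(x)-f(y)-\nabla f(y)^T(x-y)$. Then [14, Section 2.1]

$$\tfrac m2\|x-y\|^2\le B\le\tfrac M2\|x-y\|^2,\tag{1}$$

$$B\ge\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2M},\qquad f(x)-\min f\le\frac{\|\nabla f(x)\|^2}{2m}.\tag{2}$$

Let $F$ be Lipschitz, $\dot x=F(x)$ and $x(0)=s(0)$. Suppose $s(t+1)=s(t)+h[F(s(t))+e(t)]$ with $\|e(t)\|\le\eta$ for $t<k\le T/h$. The discrete Gronwall inequality gives

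$$\|s(k)-x(kh)\|\le C(h+\eta),\tag{3}$$

where $C$ depends only on $F$, $s(0)$ and $T$.

### B. Max-Min Fairness

There are $S$ sources and $L$ links, with routing matrix $R$ and capacities $c_j>0$. Source $i$ uses a nonempty set $\mathcal L_i$ of links, and link $j$ carries the set $\mathcal S_j$ of sources. A source is *local* if it uses only one link. Rates $s\succeq0$ are feasible if the loads $y=Rs$ satisfy $y\preceq c$.

*Definition 1 ([6], [7]):* Let $\Theta_1,\dots,\Theta_S$ be strictly increasing functions. A feasible $s$ is *$\Theta$-max-min fair* if every source $i$ has a *bottleneck*. This is a link $j\in\mathcal L_i$ with $y_j=c_j$ and $\Theta_i(s_i)\ge\Theta_{i'}(s_{i'})$ for all $i'\in\mathcal S_j$. When all $\Theta_i$ coincide, this is ordinary max-min fairness.

There is at most one such vector. Suppose $s\ne s'$ both qualify. Among the sources where they differ, choose $i$ minimizing $\min\{\Theta_i(s_i),\Theta_i(s_i')\}$, and assume $s_i<s_i'$. On the bottleneck of $i$ for $s$, minimality gives $s'_{i'}\ge s_{i'}$ for every source $i'$. Then $s'$ overloads that link, a contradiction.

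## III. PROBLEM FORMULATION

The NUM problem is to maximize $\sum_iU_i(s_i)$ over feasible rates. Each $U_i$ is increasing, concave and twice continuously differentiable on $(0,\infty)$. For fixed $\lambda_j,\mu_i>0$, the barrier function is

$$f(s)=-\sum_i\Big(U_i(s_i)+\frac{\ln s_i}{\mu_i}\Big)-\sum_j\frac{\ln(c_j-y_j)}{\lambda_j}.$$

Its minimizer $s^*$ has utility within $\sum_i1/\mu_i+\sum_j1/\lambda_j$ of the optimum [1], [15]. Define the marginal utilities, the prices and the negative gradient by

$$\phi_i(r)=U_i'(r)+\frac1{\mu_ir},\qquad \alpha_j=\psi_j(y_j)=\frac1{\lambda_j(c_j-y_j)},$$

$$\zeta_i(s)=-\frac{\partial f}{\partial s_i}=\phi_i(s_i)-\sum_{j\in\mathcal L_i}\alpha_j.$$

Note that $\phi_i>0$, $\phi_i'<0$, and $\zeta_i$ is nonincreasing in every rate.

Fix a strictly feasible $s(0)\succ0$. The set $A=\{s:f(s)\le f(s(0))\}$ is compact. Choose compact intervals $I_i\subset(0,\infty)$ and $J_j\subset(-\infty,c_j)$ whose interiors contain the values of $s_i$ and $y_j$ on $A$. Let $m=\min_i\min_{I_i}|\phi_i'|$, and let $M$ be the largest eigenvalue of

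$$\operatorname{diag}\big(\max_{I_i}|\phi_i'|\big)+R^T\operatorname{diag}\big(\max_{J_j}\psi_j'\big)R.\tag{4}$$

*Remark 1:* Extend $\phi_i$ and $\psi_j$ outside these intervals by their tangent lines. The resulting function has Hessian between $mI$ and $MI$ on $\mathbb R^S$ and agrees with $f$ near $A$. Its sublevel set at height $f(s(0))$ is convex and contains $A$ as a relatively open and closed subset, so it equals $A$. We may therefore analyze iterations with the extended function. Once $f(s(k))\le f(s(0))$ is shown for all $k$, the extension is never used and no link overflows.

In the protocol of [1], source $i$ holds a price $\hat\alpha_{ij}$ for each $j\in\mathcal L_i$ and runs

$$z_i=\phi_i(s_i)-\sum_{j\in\mathcal L_i}\hat\alpha_{ij},\qquad s_i(k+1)=s_i(k)+\gamma_iz_i(k),\tag{5}$$

with constant steps $\gamma_i>0$. Its links hold the value $\hat z_i$ that it last announced. The source announces $z_i$, and link $j$ sends $\alpha_j$ to source $i$, upon violation of

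$$z_i\hat z_i>0\tag{6}$$

and

$$\hat z_i(\alpha_j-\hat\alpha_{ij})<0,\tag{7}$$

respectively. All held values are exact at $k=0$. At each later step the links test (7), the sources test (6), and this is repeated until no held value changes. Then the rates are updated.

The effect is as follows. If $\hat z_i>0$, each $\hat\alpha_{ij}$ is replaced by $\max\{\hat\alpha_{ij},\alpha_j\}$. If $\hat z_i<0$, it is replaced by the minimum. If $z_i$ then has the opposite sign, its announcement violates (7) on the whole route. All its held prices become exact, so $z_i=\zeta_i$.

There is one exception in [1]: after $\hat z_i=0$, nothing is exchanged until $z_i\neq0$. By (5), such a source never moves again, and we say that it *sleeps*.

We also consider the protocol *with tolerance* $\varepsilon>0$, in which a computed $z_i$ with $|z_i|\le\varepsilon$ is rounded to zero. Exact arithmetic is assumed unless a tolerance is mentioned.

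## IV. CONVERGENCE ANALYSIS FOR THE POINT-TO-POINT PROTOCOL

### A. Existence of a Limit

*Lemma 1:* Let $\gamma_i<1/M$ for all $i$, and put $\Delta(k)=s(k+1)-s(k)$. Statements 1) and 2) also hold with a tolerance.

1) $f(s(k+1))\le f(s(k))-\frac12\sum_i|\zeta_i(s(k))|\,|\Delta_i(k)|$.

2) A source that makes no nonzero announcement after step $k$ moves a total distance of at most $|z_i(k)|/m$ from then on.

3) A source with $z_i(k)\ne0$ makes no announcement at step $k+1$ if the link tests leave its held prices unchanged. The same holds if it is local and no other source on its link moves in its direction at step $k$.

**Proof.** After the exchanges, a source with $z_i>0$ holds prices at least as large as the true ones. A source with $z_i<0$ holds prices at most as large. Hence $z_i$ lies between $0$ and $\zeta_i$. It follows that $\zeta_i\Delta_i\ge0$ and $M|\Delta_i|\le|\zeta_i|$, and (1) gives 1).

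For the rest, let $z_i(k)>0$; the other sign is symmetric. The source's own move lowers $z_i$ by an amount between $\gamma_imz_i(k)$ and $\gamma_iMz_i(k)$, and the link tests can only lower it further. So $z_i$ contracts by the factor $1-\gamma_im$ until an announcement. Summing the geometric series gives 2).

The first part of 3) follows from $\gamma_iM<1$. In the second part, the load rises by at most $\gamma_iz_i(k)$. Since $\hat\alpha_{ij}(k)\ge\alpha_j(k)$, the held price rises by at most $\gamma_iz_i(k)\max\psi_j'$. The sum $\max|\phi_i'|+\max\psi_j'$ is a diagonal entry of (4), so it is at most $M$. Thus $z_i(k+1)\ge(1-\gamma_iM)z_i(k)>0$. ■

*Theorem 1:* Let $\gamma_i<1/M$ for all $i$.

1) On every network, with or without a tolerance, no link overflows and $s(k)$ converges to a point $s(\infty)$.

2) For two sources on one link, $s(\infty)\neq s^*$ whenever

$$\zeta_1(s(0))<0<\zeta_2(s(0)),\qquad s_1(0)+s_2(0)\ne s_1^*+s_2^*.$$

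For all utilities and barrier parameters, these initial rates form an open set with $s^*$ in its closure.

**Proof.** 1) Lemma 1 gives $s(k)\in A$. We use a trapping argument of the kind familiar for descent methods [16]. Let $x$ be a limit point, so that $f(s(k))\downarrow f(x)$. Let $P=\{i:\zeta_i(x)\ne0\}$, and choose a ball about $x$ on which $|\zeta_i|\ge b>0$ for $i\in P$. If $s(k_0),\dots,s(k-1)$ lie in the ball, Lemma 1 gives

$$\sum_{i\in P}|s_i(k)-s_i(k_0)|\le\frac2b\,[f(s(k_0))-f(x)].$$

By (1),

$$\frac m2\|s(k)-x\|^2\le f(s(k_0))-f(x)+\sum_{i\in P}|\zeta_i(x)|\,|s_i(k)-x_i|.$$

Together these bound $\|s(k)-x\|$ by a quantity that is independent of $k$ and tends to zero as $s(k_0)\to x$. If $s(k_0)$ is close enough to $x$, induction keeps all later iterates in the ball. Hence $s(k)\to x$.

2) The sources move in opposite directions, so by Lemma 1 neither ever announces again. Writing $\alpha$ for the price of the link, we have for all $k$

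$$\phi_1(s_1(k))<\min_{t\le k}\alpha(t)\le\alpha(0)\le\max_{t\le k}\alpha(t)<\phi_2(s_2(k)).\tag{8}$$

At $s^*$ both marginal utilities equal the price. Convergence to $s^*$ would force that price to be $\alpha(0)$, which is excluded.

The stated conditions are open. The points $s^*+t(1,-1)$ with small $t>0$ satisfy the first condition, and arbitrarily small perturbations of them satisfy both. ■

### B. Identification of the Limit

Fix the network, the utilities, the $\mu_i$ and $s(0)$. Put $\lambda_j=\lambda$ and $\gamma_i=h\beta_i$, with fixed $\beta_i>0$. Define

$$\Theta_i(r)=\int_{s_i(0)}^r\frac{du}{\beta_i\phi_i(u)}.\tag{9}$$

This is the time source $i$ would need to reach rate $r$ if all prices were zero. Let $\bar s$ be the $\Theta$-max-min fair allocation, which exists by Lemma 2 below.

*Theorem 2:* Assume one of the following.

(a) Each link $j$ has a local source $\ell(j)$ with $\phi_{\ell(j)}(\bar s_{\ell(j)})>\phi_i(\bar s_i)$ for every other $i\in\mathcal S_j$.

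(b) Each link $j$ has exactly one local source $\ell(j)$. All sources have the same $\beta_i=\beta$, the same initial rate, and the same convex function $\phi_i=\phi$.

(c) The network and utilities are arbitrary, and the protocol has a tolerance $\varepsilon=\varepsilon(h)$ with $\varepsilon\to0$ and $h/\varepsilon\to0$ as $h\to0$.

Then

$$\lim_{\lambda\to\infty}\ \lim_{h\to0}\ s(\infty)=\bar s.$$

For each large $\lambda$ and all sufficiently small $h$, every source announces at most once after initialization. In case (b), $\bar s$ is the ordinary max-min fair allocation and does not depend on the utility.

The proof compares the protocol with the flow

$$\dot x_i=\beta_i[\zeta_i(x)]_+,\qquad x(0)=s(0),\tag{10}$$

in which no rate decreases. We take $\lambda$ so large that $\zeta(s(0))\succ0$, and put $\phi_0=\min_i\phi_i(\max_jc_j)>0$.

*Lemma 2:* Along (10), each $\zeta_i$ is nonincreasing, and $x(t)$ converges to a point $x^\lambda$ with $\zeta(x^\lambda)\preceq0$. The allocation $\bar s$ exists, and $x^\lambda\to\bar s$ as $\lambda\to\infty$.

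**Proof.** Since $\dot f=-\sum_i\beta_i[\zeta_i]_+^2$, the flow stays in $A$. It is nondecreasing and bounded, which gives the first statement.

In the rest of this proof, constants are independent of $\lambda$. On $[s_i(0),\max_jc_j]$ the function $\Theta_i$ is bounded and Lipschitz. Moreover,

$$\frac d{dt}\Theta_i(x_i)=\Big[1-\frac{\sum_{j\in\mathcal L_i}\alpha_j}{\phi_i(x_i)}\Big]_+\le1.$$

Let $\delta=\lambda^{-1/2}$, which is below every initial slack $c_j-y_j$ for large $\lambda$. While all links of source $i$ have slack at least $\delta$, their prices are at most $\delta$. The derivative above is then at least $1-L\delta/\phi_0$. So there is a first time $t_i=O(1)$ at which some $j\in\mathcal L_i$ has slack $\delta$. At that time,

$$\Theta_i(x_i)\ge t_i-O(\delta),\qquad\Theta_{i'}(x_{i'})\le t_i\quad\text{for all }i'.$$

Afterwards no source on $j$ can rise by more than $\delta$. Thus at $x^\lambda$ the slack of $j$ is at most $\delta$, and $\Theta_{i'}\le\Theta_i+O(\delta)$ on $\mathcal S_j$. There are finitely many links, so every limit point of $x^\lambda$ satisfies Definition 1. Uniqueness completes the proof. ■

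In cases (a) and (b), call the sources $\ell(j)$ *leaders* and all other sources *followers*.

*Lemma 3:* In cases (a) and (b), for large $\lambda$, every leader has $\zeta_\ell(x(t))>0$ for all $t$, and every follower has $\zeta_i(x^\lambda)<0$.

**Proof.** Let $\ell=\ell(j)$. Whenever

$$[\zeta_i]_+\le[\zeta_\ell]_+\quad\text{for all }i\in\mathcal S_j,\tag{11}$$

differentiating $\zeta_\ell=\phi_\ell(x_\ell)-\alpha_j$ gives $\dot\zeta_\ell\ge-C[\zeta_\ell]_+$, with $C$ depending on $\lambda$. So $\zeta_\ell$ stays positive if (11) holds whenever $\zeta_\ell<\phi_0/2$. Lemma 2 then gives $\zeta_\ell(x^\lambda)=0$.

*Case (a).* If $\zeta_\ell<\phi_0/2$, then $\alpha_j>\phi_0/2$, so the slack of $j$ is below $2/(\lambda\phi_0)$. The rates on $j$ are then within this distance of their values at $x^\lambda$, and hence close to their values at $\bar s$. For large $\lambda$ and every follower $i\in\mathcal S_j$, this gives

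$$\zeta_i\le\phi_i(x_i)-\alpha_j<\phi_\ell(x_\ell)-\alpha_j=\zeta_\ell.$$

This proves (11). At $x^\lambda$ the same inequality gives $\zeta_i(x^\lambda)<0$.

*Case (b).* For a follower $i\in\mathcal S_j$, put $d=\zeta_\ell-\zeta_i$. The follower uses at least two links, so $d(0)>0$. As long as $d>0$ and $\zeta_i>0$, we have $x_\ell\ge x_i$, and hence $\phi'(x_\ell)\ge\phi'(x_i)$. Prices are nondecreasing, so

$$\dot d\ge\beta\phi'(x_\ell)\zeta_\ell-\beta\phi'(x_i)\zeta_i\ge\beta\phi'(x_\ell)\,d.$$

Therefore $d>0$ for as long as $\zeta_i>0$, and (11) holds at all times.

Since every leader has $\zeta_\ell(x^\lambda)=0$,

$$\zeta_i(x^\lambda)=\phi(x_i^\lambda)-\sum_{j\in\mathcal L_i}\phi(x^\lambda_{\ell(j)})\ \longrightarrow\ \phi(\bar s_i)-\sum_{j\in\mathcal L_i}\phi(\bar s_{\ell(j)}).$$

The bottleneck of $i$ contributes at least $\phi(\bar s_i)$ to the last sum, and a second link contributes a positive amount. The limit is therefore negative. ■

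**Proof of Theorem 2.** Fix a large $\lambda$. By Lemma 2 it suffices to show that $s(\infty)\to x^\lambda$ as $h\to0$. Constants $C$ may now depend on $\lambda$ and on a horizon $T$, but not on $h$. By Lemma 1, $s(k)\in A$, so $s$ and $\zeta(s)$ change by at most $Ch$ per step.

*Cases (a) and (b), up to time $T$.* By Lemma 3, choose $T_0$ with $\zeta_i(x(T_0))<0$ for all followers. Let $T\ge T_0+1$, and put

$$\rho=\min_j\zeta_{\ell(j)}(x(T))>0,\qquad k_0=\lceil T_0/h\rceil,\qquad k_1=\lfloor T/h\rfloor.$$

We claim that, for small $h$, every load strictly increases in each step $k\le k_1$. Assume this for all earlier steps.

A source that has not announced since initialization then holds the current prices, so $z_i=\zeta_i$. At its first announcement, $-Ch\le z_i\le0$. All later prices up to time $k$ exceed those it holds. Either it sleeps or (7) keeps its links silent. By Lemma 1 it does not announce again, and $|z_i|$ does not grow. Also $\zeta_i\le z_i\le0$. Thus every source satisfies

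$$\big|z_i-[\zeta_i]_+\big|\le Ch$$

up to time $k$.

By (3), $\|s(t)-x(th)\|\le Ch$ for $t\le k$. So no leader has announced, and $z_\ell(k)\ge\rho/2$. In step $k$ the load of $j$ rises by at least $h(\beta_{\ell(j)}\rho/2-Ch)>0$, which proves the claim.

Two facts follow. Every follower has announced by step $k_0$, because $\zeta_i(s(k_0))<0$. Also $y_j(k_1)\ge y_j(k_0)+b$ for some $b>0$ independent of $h$.

*Cases (a) and (b), after time $T$.* We claim that no source announces again and no follower receives a new price. Assume this up to step $k\ge k_1$. The leaders keep rising. Each follower's $|z_i|$ contracts geometrically, as in Lemma 1, so it retreats by at most $Ch$ in total. Hence

$$y_j(k+1)\ge y_j(k_1)-Ch>y_j(k_0).$$

The true prices therefore still exceed those held by the followers, and the links remain silent to them. Statement 3) of Lemma 1 now applies to both followers and leaders. This proves the claim at step $k+1$.

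*Case (c).* For small $h$, all $\zeta_i(s(0))$ exceed $\varepsilon$, and $\zeta_i$ changes by less than $\varepsilon$ per step. By induction no rate decreases, so each source holds the current prices until $\zeta_i$ enters $(0,\varepsilon]$. It then sleeps, and $\zeta_i\le\varepsilon$ from then on. Thus $|z_i-[\zeta_i]_+|\le\varepsilon$ at all times, and (3) applies up to $k_1=\lfloor T/h\rfloor$ for any $T$.

*All cases.* As $h\to0$, we have $s(k_1)\to x(T)$ and $z_i(k_1)\to[\zeta_i(x(T))]_+$. There is no nonzero announcement after $k_1$, so Lemma 1 gives

$$\limsup_{h\to0}|s_i(\infty)-x_i(T)|\le[\zeta_i(x(T))]_+/m.$$

Letting $T\to\infty$ yields $s(\infty)\to x^\lambda$. ■

*Remark 2:* With exact prices, small step sizes affect only the route to the limit. Here they select the limit. Let $s^\circ\succ s(0)$ be any feasible allocation in which every source uses a saturated link. The choice $\beta_i=\int_{s_i(0)}^{s_i^\circ}du/\phi_i(u)$ gives $\Theta_i(s_i^\circ)=1$ for all $i$, so $\bar s=s^\circ$. In case (c), every such allocation is therefore a limit, whatever the utilities.

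*Remark 3:* Case (c) relies on the sleeping rule. In exact arithmetic a stopped source typically overshoots and retreats slightly, which can lower prices and restart its neighbors. The leaders prevent this. We make no claim about the value of the exact limit on networks without them.

## V. A CONVERGENT SIGN TRIGGERED ALGORITHM

Under (5), a source slows down as $z_i$ approaches zero. It may never produce the sign change that would refresh its prices. The remedy is to hold the speed constant between announcements and to remove the sleeping exception. The tests (6) and (7) are unchanged, and no parameter is added.

*Algorithm 1: Source $i$*

1) At $k=0$, obtain the prices, announce $z_i$, set $v_i=z_i$, and go to 3).

2) At each later step, exchange messages according to (6) and (7). If an announcement was made, set $v_i$ to the value of $z_i$ at the end of the exchange. Otherwise keep $v_i$.

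3) Set $s_i(k+1)=s_i(k)+\gamma_iv_i$, and return to 2).

*Algorithm 2: Link $j$*

1) At each step, measure the load and compute $\alpha_j$.

2) Send $\alpha_j$ to each source for which (7) is violated, including any source with $\hat z_i=0$.

*Theorem 3:* Let $0<\gamma_i\le1/(4M)$ for all $i$. Put $\gamma=\min_i\gamma_i$, $N=\lceil1/(\gamma m)\rceil$ and $\kappa=M/m$. On every network, Algorithms 1 and 2 never overflow a link, and

$$f(s(k))-f(s^*)\le\Big(1+\frac1{7N\kappa}\Big)^{-\lfloor k/N\rfloor}\big[f(s(0))-f(s^*)\big].$$

**Proof.** Write $\zeta(k)=\zeta(s(k))$ and $d(k)=\zeta(k+1)-\zeta(k)$. Let $E_k$ be the set of sources that announce at step $k$; all sources belong to $E_0$. Three facts follow from the tests.

- If $i\in E_k$, its held prices are exact, so $v_i(k)=\zeta_i(k)$.
- If $i\notin E_k$, then $v_i(k)=v_i(k-1)$ and $v_i(k)\zeta_i(k)\ge v_i(k)z_i(k)>0$.
- Consecutive announcements of a source are at most $N$ steps apart. If $v_i>0$, then $z_i$ starts at $v_i$ and falls by at least $m\gamma_iv_i$ per step. The case $v_i<0$ is symmetric, and $v_i=0$ causes an announcement at the next step.

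Apply the first inequality of (2) with $x=s(k)$ and $y=s(k+1)$. It gives

$$f(s(k))-f(s(k+1))\ge\frac{\|d(k)\|^2}{4M}+\sum_ie_i,\qquad e_i=\gamma_iv_i\zeta_i(k+1)+\frac{d_i(k)^2}{4M},$$

where $v_i=v_i(k)$. Completing the square in $d_i(k)$, we obtain

$$e_i\ge\gamma_iv_i\zeta_i(k)-M\gamma_i^2v_i^2\ge\gamma_iv_i\zeta_i(k)-\tfrac14\gamma_iv_i^2.$$

Hence $e_i\ge\frac34\gamma_iv_i^2$ if $i\in E_k$, and $e_i\ge-\frac14\gamma_iv_i^2$ in every case. If $i\notin E_{k+1}$, then $e_i\ge0$ directly from its definition.

So only the last step before an announcement can contribute a loss, and the first step after the previous announcement pays for it. To record this, define

$$V(k)=f(s(k))-f(s^*)+\frac14\sum_{i\notin E_k}\gamma_iv_i(k)^2.$$

Checking the four cases of membership in $E_k$ and $E_{k+1}$ gives

$$V(k)-V(k+1)\ge\frac12\sum_{i\in E_k}\gamma_iv_i(k)^2+\frac{\|d(k)\|^2}{4M}.\tag{12}$$

Since $V(0)=f(s(0))-f(s^*)$, it follows that $f(s(k))\le f(s(0))$. By Remark 1, no link overflows.

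For $k\ge N-1$, let $D=V(k-N+1)-V(k+1)$. The latest announcement of every source at time $k$ lies in $[k-N+1,k]$. Summing (12) over these steps gives

$$\sum_i\gamma_iv_i(k)^2\le2D,\qquad\sum_{t=k-N+1}^k\|d(t)\|^2\le4MD.$$

Also $|\zeta_i(k)|\le|v_i(k)|+\sum_{t=k-N+1}^k|d_i(t)|$. The Cauchy–Schwarz inequality then yields $\|\zeta(k)\|^2\le4D/\gamma+8NMD$. By the second inequality of (2),

$$V(k+1)\le V(k)\le\Big(\frac2{\gamma m}+4N\kappa+\frac12\Big)D\le7N\kappa D.$$

Thus $V$ is divided by at least $1+1/(7N\kappa)$ every $N$ steps. Since $V$ is nonincreasing, the bound follows. ■

*Remark 4:* Resetting a velocity by a gradient sign test resembles adaptive restart [13]. The algorithm is also a gradient method with delays below $N$. Standard bounded-delay analyses [12, Ch. 7] require $\gamma NM$ to be small, whereas here $\gamma NM\ge\kappa$, so the proof needs the sign tests. With $\gamma_i=1/(4M)$, Theorem 3 halves the error bound in $O(\kappa^3)$ steps, compared with $O(\kappa)$ for exact prices. We do not claim that this bound is sharp or that the algorithm saves messages.

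## VI. NUMERICAL EXAMPLES

The values below come from closed formulas, not from simulation.

First, take two sources on one link, with $c=5$, $U_i=\ln s_i$ and $\lambda=\mu_i=1$. Then $\phi_i(r)=2/r$ and $s^*=(2,2)$. At $s(0)=(4,\frac12)$ the price is $2$ and $\zeta=(-\frac32,2)$. By (8), $s_2(k)<1$ for all $k$ and all steps $\gamma_i<1/M$. Under (5), the second source never reaches half of $s_2^*$.

Next, consider the loss in case (b) with $U_i=\ln s_i$ and at most $n$ sources per link. On its bottleneck $j$, source $i$ receives at least $c_j/n$, which is at least $1/n$ of its optimal rate. So the geometric mean of the optimal rates is at most $n$ times that of $\bar s$.

This factor is sharp. Take $L\ge2$ unit links, each with one local source, and $n-1$ long sources that use every link. With $S=L+n-1$, the optimal rates are $L/S$ for local sources and $1/S$ for long sources. In $\bar s$ every rate is $1/n$. The ratio of geometric means is

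$$(nL/S)^{L/S}(n/S)^{(n-1)/S},$$

which tends to $n$ as $L\to\infty$. Table I gives two instances.

TABLE I. OPTIMAL RATES AND THE LIMIT IN THEOREM 2

| $n$ | $L$ | Optimal (local, long) | Limit (local, long) | Ratio |
|---|---|---|---|---|
| 2 | 9 | (0.9, 0.1) | (0.5, 0.5) | 1.44 |
| 10 | 991 | (0.991, 0.001) | (0.1, 0.1) | 9.31 |

On these networks $\bar s$ is the equal share $\min_{j\in\mathcal L_i}c_j/|\mathcal S_j|$, which [1] uses, slightly scaled down, as its initial point.

## VII. CONCLUSION

For small steps, the point-to-point protocol of [1] is safe and convergent, but it need not minimize its barrier function. Under the hypotheses of Theorem 2 it approaches a max-min fair allocation. If sources hold their speeds between announcements and never sleep, the same sign tests find the minimizer on every network. The exact limit on networks without local sources, and the sharp rate of the modified algorithm, remain open.
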